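# A SQUARE-ROOT BOUND ON THE ROW ENTROPY OF HIGH-ACCURACY NONNEGATIVE FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row Entropy Minimization factors a nonnegative matrix by concentrating the coefficients on a few rows, and its guarantee requires separable data. We ask how much concentration is possible without separability, when the dictionary is free and rows are weighted by their $\ell_1$ norms. We prove that every column-stochastic matrix of rank $r\ge2$, whatever its size, has a nonnegative factorization with $\ell_1$ error at most $\epsilon$ in each column and row entropy $O(\sqrt r\,\log^3 r\,\log(r/\epsilon))$. The covering bound is $r\log(3/\epsilon)$. Entropy $\Omega(\sqrt r)$ can be necessary already at error $1/10$, so our bound is optimal up to logarithmic factors at inverse-polynomial error. At error of order $r^{-2}$, self-dictionary factorizations and factorizations into disjoint blocks can both require entropy $\Omega(r)$. The result is an existence theorem, and it bounds the entropy rather than the inner dimension.

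***Index Terms—*** nonnegative matrix factorization, row entropy, common information, low-rank matrices

## 1. INTRODUCTION

*Nonnegative Matrix Factorization* (NMF) [1] represents nonnegative data $\boldsymbol Y$ by a product $\boldsymbol{DX}$ of nonnegative factors. Each row of $\boldsymbol X$ belongs to one latent variable, and one would like to use few of them. Minimizing their number is NP-hard [2], and for exact factorizations this number is unbounded even when $\boldsymbol Y$ has rank three [3]. Much of the theory therefore assumes separability, meaning that a few data columns can serve as the dictionary [4].

Tran, Chin and Tran [5] proposed replacing the number of nonzero rows by the entropy of the row norms. They showed that a global minimizer identifies the vertices of a mildly perturbed separable matrix. Their proposal raises a question about all nonnegative matrices: *how small can the entropy of an accurate factorization be made, if we know only the rank?* For rows weighted by their $\ell_1$ norms, we answer this up to logarithmic factors at every inverse-polynomial error below $1/10$.

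**Notation.** Columns and rows of $\boldsymbol X$ are written $\boldsymbol x_j$ and $\boldsymbol x^k$. A matrix is *stochastic* if it is nonnegative and its columns sum to one. Logarithms are natural, $z_+=\max(z,0)$, and $\mathrm{KL}$ is relative entropy. The letters $c,C$ denote positive absolute constants. For a nonzero $\boldsymbol z\ge0$, $h(\boldsymbol z)$ is the Shannon entropy of $\boldsymbol z/\|\boldsymbol z\|_1$.

At zero error, the quantity we study is the common entropy of Kumar, Li and El Gamal [6]. It is related to Wyner's common information [7] and is NP-hard to compute [8]. De las Cuevas, Klingler and Netzer [9] obtain dimension-free approximate factorizations in $\ell_p$ for $p>1$, which excludes the norm natural for probability vectors. Square-root bounds in the rank are known for Boolean matrices, by Lovett [10] and Sudakov and Tomon [11]. Hunter et al. [12] extend them to constant submatrices of nonnegative integer matrices. These results use a gap between the possible values of the entries. For arbitrary nonnegative entries, we know no published bound that is sublinear in the rank and independent of the matrix size.

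Our proof adapts several known ideas. Lowering the mean of a matrix along singular directions follows the discrepancy arguments of [10, 11]. Converting progress on two sides into progress on one follows Nisan and Wigderson [13], with the Bures distance [14] taking the place of rank. The random reweighting is a discrete form of Eldan's stochastic localization [15], and correlating it across rows and columns is close to Rothvoss's rounding [16]. The final summation is modeled on multilevel Monte Carlo [17].

Two steps produce the logarithmic dependence on $1/\epsilon$. A likelihood-ratio argument gives lower estimates of the entries that are wrong with exponentially small probability. We then stack these estimates in overlapping layers, so that expensive layers carry little mass.

## 2. ROW ENTROPY MINIMIZATION WITH A FREE DICTIONARY

**Definition 1.** *For a stochastic $\boldsymbol Y\in\mathbb R^{n\times m}$ and $0<\epsilon\le1$, let*

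$$H_\epsilon(\boldsymbol Y)=\inf\ h(\boldsymbol X\mathbf 1)\quad\text{s.t.}\quad\|\boldsymbol y_j-\boldsymbol D\boldsymbol x_j\|_1\le\epsilon\ \ \forall j,\tag{1}$$

*where $\boldsymbol D$ and $\boldsymbol X$ are stochastic, with any finite inner dimension.*

Problem (1) differs from the robust model of [5] in three ways. The dictionary is free, errors are measured in $\ell_1$, and rows are weighted by their $\ell_1$ norms instead of their $\ell_\infty$ norms. With these weights, $h(\boldsymbol X\mathbf 1)$ is the entropy of the latent variable of a uniformly random column.

By a volume argument, a maximal $\epsilon$-separated set of columns of a rank-$r$ stochastic matrix has at most $(3/\epsilon)^r$ elements. Using it as the dictionary gives the covering bound

$$H_\epsilon(\boldsymbol Y)\le r\log(3/\epsilon).\tag{2}$$

To improve on (2), we construct the rank-one terms from a conversation between two parties. One knows a row index $i$ and the other knows a column index $j$.

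**Definition 2** (Scheme)**.** *A scheme consists of a probability distribution $(u_w)$ on a finite set of outcomes and nonnegative functions $a_w(i),b_w(j)$ such that $\sum_wu_wa_w(i)b_w(j)=1$ for all $i,j$. On input $(i,j)$ it produces $w$ with probability $u_wa_w(i)b_w(j)$. An output is a function of $w$. The cost of the scheme is*

$$\max_{i,j}\ \log\sum_wu_w\,a_w(i)^2b_w(j)^2 .$$

We use four facts.

**(S1)** If $i$ and $j$ are independent, they remain independent given $w$.

**(S2)** Schemes may be run in sequence, each depending on the earlier outcomes. Upper bounds on their costs add.

**(S3)** One party can announce one of $N$ values at cost $\log N$.

**(S4)** Consider a bounded number of steps of the following kind. A public random index is drawn. Then one or both parties send independent random signs, whose means depend on the sender's input, the public index and the past. A party's *charge* is its squared mean, averaged over the public index. If each party's total charge never exceeds $T$, the cost is at most $4T$.

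The first three follow from the definition. For (S4), let $u$ be the law of the conversation with fair signs. Let $a_w,b_w$ be the products of the factors $1+\text{sign}\times\text{mean}$ of the two parties. A step with means $\beta,\beta'$ and charges $\chi,\chi'$ multiplies the conditional $u$-expectation of $a_w^2b_w^2$ by $\mathbb E(1+\beta^2)(1+\beta'^2)\le e^{2\chi+2\chi'}$. Iterating gives the claim.

## 3. THEORETICAL GUARANTEES

Our main result needs no separability, margin or conditioning assumption.

**Theorem 3.** *Let $\boldsymbol Y$ be stochastic with rank at most $r$, where $r\ge2$. For every $0<\epsilon\le1$,*

$$H_\epsilon(\boldsymbol Y)\le C\sqrt r\,\log^3r\,\log(r/\epsilon).\tag{3}$$

This improves (2) by a factor $\Omega(\sqrt r/\log^4r)$ at every accuracy. The power of $r$ cannot be lowered.

**Theorem 4.** *For all large $r$, some stochastic $\boldsymbol Y$ of rank at most $r$ has $H_{1/10}(\boldsymbol Y)\ge c\sqrt r$.*

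Hence the worst-case entropy is $r^{1/2+o(1)}$ whenever $\exp(-r^{o(1)})\le\epsilon\le1/10$. Neither column selection nor partitioning into blocks can achieve this throughout that range.

**Proposition 5.** *For all large $r$, and for each restriction below, there is a stochastic $\boldsymbol Y$ of rank at most $r$ for which the restricted problem (1) has value at least $cr$:*

*(a) $\boldsymbol D=\boldsymbol Y$ and $\epsilon\le1/10$;*

*(b) the terms $\boldsymbol d_k\boldsymbol x^k$ have disjoint supports and $\epsilon\le10^{-5}r^{-2}$.*

Theorem 4 and Proposition 5 are proved in Section 5. Theorem 3 rests on the next two lemmas. In both, $\boldsymbol M\ge0$ has rank at most $r$, the input $(i,j)$ has a product law $\mu\otimes\nu$, and $M$ denotes the random entry $M_{ij}$.

**Lemma 6.** *Let $\rho=\mathbb EM>0$, $0<\theta\le1$ and $\varsigma\in\{+1,-1\}$. There is a scheme of cost at most $C\sqrt r/\theta$ with an output $Z\in\mathbb R\cup\{\varsigma\infty\}$ such that*

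$$\Pr\big[|M-Z|\le\theta\rho\big]\ge0.9,\qquad\Pr\big[\varsigma(M-Z)>(1+z)\theta\rho\big]\le e^{-z}\quad\forall z\ge0.\tag{4}$$

Thus the estimate is usually accurate, and its errors in one chosen direction have exponential tails. We prove this in Section 4. Using both directions lets the parties recognize when they have succeeded.

**Lemma 7.** *Suppose $\mathbb EM=1$ and $\mathbb EM^2\le r$. For $0<\delta\le1$ and $p\ge1$, there is a scheme of cost at most $C\sqrt r\,p\,\delta^{-1}\log^2(4r/\delta^2)$ with an output $L\ge0$ such that*

$$\Pr[L>M]\le2e^{-p},\qquad\mathbb E(M-L)_+\le\delta .$$

**Proof.** Put $q=\lceil\log(4r/\delta^2)\rceil$ and $\theta=\delta/(2q(p+5))$. We run at most $q$ rounds.

At the start of a round, the conditional law of $(i,j)$ is a product by (S1). Let $\rho$ be the conditional mean of $M$. If $\rho=0$, stop with $L=0$. Otherwise run both schemes of Lemma 6 for this law, obtaining $Z_+$ and $Z_-$. If $Z_+-Z_-\le2\theta\rho$, stop with

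$$L=\big(Z_--(1+p)\theta\rho\big)_+ .$$

If no round stops, put $L=0$. The cost bound follows from (S2).

Each round stops with conditional probability at least $0.8$. It outputs some $L>M$ with conditional probability at most $e^{-p}$. Hence $\Pr[L>M]\le e^{-p}\sum_{l\ge0}5^{-l}\le2e^{-p}$.

When a round with $\rho>0$ stops, $(M-L)_+\le(M-Z_+)_++(p+3)\theta\rho$. By (4), the first term has conditional mean at most $2\theta\rho$. For each round, $\mathbb E[\rho\,\mathbf 1\{\text{the round is reached}\}]\le1$. By Cauchy–Schwarz, the event that no round stops contributes at most $\sqrt{r5^{-q}}$. Therefore

$$\mathbb E(M-L)_+\le q(p+5)\theta+\sqrt{r5^{-q}}\le\delta.\qquad\square$$

**Proof of Theorem 3.** Delete the zero rows of $\boldsymbol Y$. Let $\nu$ be uniform, $\mu=\boldsymbol Y\mathbf 1/m$ and $M_{ij}=y_{ij}/\mu_i$. The distribution $\mu_i\nu_jM_{ij}$ has marginals $\mu$ and $\nu$. By Cauchy–Schwarz, the matrix $(\sqrt{\mu_i\nu_j}M_{ij})$ has spectral norm at most one. Hence $\mathbb EM=1$ and $\mathbb EM^2\le r$. Set

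$$\zeta=\frac{\epsilon}{18r^2},\qquad p=2\log\frac1\zeta,\qquad K=\lceil\log_2\sqrt r\,\rceil\le r-1 .$$

*Step 1: lower estimates.* For $1\le k\le K$, apply Lemma 7 with $\delta=2^{-k}$, and let $L_k$ be the minimum of its output and $1/\zeta$. Since $\mathbb E(M-1/\zeta)_+\le r\zeta$,

$$\Pr[L_k>M]\le2\zeta^2,\qquad\mathbb E(M-L_k)_+\le2^{-k}+r\zeta.\tag{5}$$

This also holds for $k=0$ with $L_0=0$.

The last estimate uses quantization. Write $M_{ij}=\langle\boldsymbol v_i,\boldsymbol z_j\rangle$ in dimension at most $r$, with $\mathbb E\boldsymbol z_j\boldsymbol z_j^{\mathsf T}=\boldsymbol I$. Then $\mathbb E\|\boldsymbol v_i\|_2^2\le r$. The row party announces the point $\hat{\boldsymbol v}$ nearest to $\boldsymbol v_i$ in a $\zeta^2$-net of the ball of radius $\sqrt r/\zeta$. The column party clips $\langle\hat{\boldsymbol v},\boldsymbol z_j\rangle$ to $[0,1/\zeta]$, rounds it down to a multiple $V$ of $\zeta$, and announces $V$. This costs at most $Crp$.

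Put $L_{K+1}=(V-\zeta)_+$. By Markov's inequality, outside an event of probability $2\zeta^2$, the vector $\boldsymbol v_i$ lies in the ball and $|\langle\boldsymbol v_i-\hat{\boldsymbol v},\boldsymbol z_j\rangle|\le\zeta$. In that case $\min(M,1/\zeta)-3\zeta\le L_{K+1}\le M$. Consequently

$$\mathbb E(M-L_{K+1})_+\le3\zeta+r\zeta+\sqrt{2r}\,\zeta\le6r\zeta .$$

Run these $K+1$ schemes in sequence. The first $k$ of them have total cost at most

$$T_k=C\,2^k\sqrt r\,p\log^2r .$$

*Step 2: layers.* Let $\bar L_k=\max(L_0,\dots,L_k)$ and $\Delta_k=\bar L_k-\bar L_{k-1}\in[0,1/\zeta]$. The estimates above give

$$\mathbb E(\bar L_{K+1}-M)_+\le2(K+1)\zeta\le2r\zeta,\qquad\mathbb E|M-\bar L_{K+1}|\le8r\zeta .$$

Also $\Delta_k\le(M-L_{k-1})_++(\bar L_{K+1}-M)_+$, so (5) gives $\mathbb E\Delta_k\le2^{1-k}+3r\zeta$.

Let $(u,a,b)$ describe the first $k$ schemes together. Then

$$\mathbb E[\Delta_k\mid i,j]=\sum_wu_w\,\Delta_k(w)\,a_w(i)\,b_w(j).$$

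Replace this average by an empirical average over $N_k=\lceil e^{T_k}\zeta^{-4}\rceil$ independent samples from $u$. Every entry has variance at most $\zeta^2$, by the definition of cost. So some realization $\hat{\boldsymbol M}_k$ is within $\zeta$ of this conditional expectation in $L^1(\mu\otimes\nu)$. It is a sum of $N_k$ nonnegative matrices of rank at most one, and

$$\mathbb E\hat M_k\le2^{1-k}+4r\zeta\le2^{2-k},\qquad\mathbb E\Big|M-\sum_k\hat M_k\Big|\le9r\zeta.\tag{6}$$

*Step 3: the factorization.* Let $\hat{\boldsymbol Y}=\operatorname{diag}(\mu)\sum_k\hat{\boldsymbol M}_k$. By (6), all but a fraction $18r\zeta/\epsilon=1/r$ of the columns satisfy $\|\boldsymbol y_j-\hat{\boldsymbol y}_j\|_1\le\epsilon/2$. Rescale each such $\hat{\boldsymbol y}_j$ to sum to one. This multiplies it by at most two and leaves error at most $\epsilon$. Represent these columns using the normalized left factors of the nonzero rank-one terms. Represent each remaining column by one element of the covering dictionary in (2).

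The resulting stochastic factors are feasible for (1), and the rows of $\boldsymbol X$ form $K+2$ groups. Group $k\le K+1$ has at most $N_k$ rows and weight at most $2^{3-k}$ in $\boldsymbol X\mathbf 1/m$. The last group has at most $(3/\epsilon)^r$ rows and weight at most $1/r$. By the chain rule for entropy,

$$h(\boldsymbol X\mathbf 1)\le\log(K+2)+\sum_{k=1}^{K+1}2^{3-k}\log N_k+\log\frac3\epsilon\le C(K+1)\sqrt r\,p\log^2r .$$

This proves (3). $\square$

## 4. ITERATIVE CONSTRUCTION OF THE ESTIMATOR

We now prove Lemma 6. Rescale so that $\mathbb EM=1$. Restrict to the supports of $\mu$ and $\nu$, letting any other input imitate a fixed input in the support. Write $M_\infty$ for the largest entry, and put $\eta=\theta/1200$.

A *state* is a pair $(\mu,\nu)$ of strictly positive probability vectors. Its mean and its centered matrix are

$$\rho=\mu^{\mathsf T}\boldsymbol M\nu,\qquad M^\circ_{ij}=M_{ij}-(\boldsymbol M\nu)_i-(\boldsymbol M^{\mathsf T}\mu)_j+\rho .$$

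The matrix $\boldsymbol M^\circ=(\boldsymbol I-\mathbf 1\mu^{\mathsf T})\boldsymbol M(\boldsymbol I-\nu\mathbf 1^{\mathsf T})$ has rank at most $r$ and entries of magnitude at most $2M_\infty$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(\sqrt{\mu_i\nu_j}M^\circ_{ij})$, and define

$$\Phi=\sum_k\sigma_k,\qquad F^2=\sum_k\sigma_k^2=\mathbb E_{\mu\otimes\nu}(M^\circ_{ij})^2,\qquad\psi(z)=\sum_k(\sigma_k-2z)_+ .$$

Note that $\Phi\le\sqrt r\,F$.

**Lemma 8.** *Let $(\mu',\nu')$ be a random state, with possibly dependent components, such that $\mathbb E\mu'=\mu$ and $\mathbb E\nu'=\nu$. With $\Phi$ and $\psi$ taken at $(\mu,\nu)$, we have $\mathbb E\Phi(\mu',\nu')\le\Phi$ and*

$$\big[\Phi-\mathbb E\Phi(\mu',\nu)\big]+\big[\Phi-\mathbb E\Phi(\mu,\nu')\big]\ge\tfrac12\,\psi\big(\mathbb E\sigma_1(\mu',\nu')\big).\tag{7}$$

**Proof.** The singular value decomposition gives $M^\circ_{ij}=\langle\boldsymbol a_i,\boldsymbol b_j\rangle$. Under $\mu$ and $\nu$ respectively, both families have mean zero and covariance $\boldsymbol S$, the diagonal matrix of nonzero singular values. Let $\boldsymbol A$ and $\boldsymbol B$ be their covariances under $\mu'$ and $\nu'$. Then $\mathbb E\operatorname{tr}\boldsymbol A\le\Phi$ and $\mathbb E\operatorname{tr}\boldsymbol B\le\Phi$.

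Centering removes functions of $i$ alone and of $j$ alone. So the nonzero singular values at $(\mu',\nu')$ are those of $\boldsymbol A^{1/2}\boldsymbol B^{1/2}$. Their sum is at most $(\operatorname{tr}\boldsymbol A+\operatorname{tr}\boldsymbol B)/2$, which proves the first claim.

Similarly, $\Phi(\mu',\nu)$ is the nuclear norm of $\boldsymbol S^{1/2}\boldsymbol A^{1/2}$. Choose an orthogonal $\boldsymbol O$ such that $\boldsymbol U=\boldsymbol A^{1/2}\boldsymbol O$ satisfies $\operatorname{tr}(\boldsymbol S^{1/2}\boldsymbol U)=\Phi(\mu',\nu)$. Then

$$\mathbb E\|\boldsymbol U-\boldsymbol S^{1/2}\|_F^2\le2\big[\Phi-\mathbb E\Phi(\mu',\nu)\big].$$

Define $\boldsymbol V$ from $\boldsymbol B$ in the same way. The spectral norm of $\boldsymbol U^{\mathsf T}\boldsymbol V$ is $\sigma_1(\mu',\nu')$. Thus the $k$-th columns $\boldsymbol u,\boldsymbol v,\boldsymbol s$ of $\boldsymbol U,\boldsymbol V,\boldsymbol S^{1/2}$ satisfy

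$$\|\boldsymbol u-\boldsymbol s\|_2^2+\|\boldsymbol v-\boldsymbol s\|_2^2=\|\boldsymbol u+\boldsymbol v-\boldsymbol s\|_2^2+\|\boldsymbol s\|_2^2-2\langle\boldsymbol u,\boldsymbol v\rangle\ge\sigma_k-2\sigma_1(\mu',\nu').$$

Take expectations, use that the left side is nonnegative, and sum over $k$. $\square$

Put $\lambda=\eta/(8\sqrt r)$ and $\tau=\lambda/(4M_\infty)$. A *row split* of length $l\tau^2$, with $l\ge1$, is a sequence of $l$ updates $\mu_i\leftarrow(1+\omega\beta_i)\mu_i$ driven by signs $\omega$. Each $\beta$ is determined by the earlier signs. It satisfies $|\beta_i|\le1/2$, and under the current $\mu$ it has mean zero and second moment at most $\tau^2$. The vector $\nu$ is unchanged. *Column splits* are defined symmetrically.

The next lemma is the key use of nonnegativity.

**Lemma 9.** *At any state with $\rho\le200$ and $F>\eta$, there is a row or column split that, when driven by fair signs, lowers $\Phi$ in expectation by at least $F^2/6400$ times its length.*

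**Proof.** Define an auxiliary process $(\mu_l,\nu_l)$ starting at the given state. If the current $\sigma_1$ is less than $\lambda$, do nothing. Otherwise take top singular functions $f,g$. They have mean zero and variance one, and $\mathbb E[f_iM_{ij}g_j]=\sigma_1$. The singular vector equations give $|f_i|,|g_j|\le2M_\infty/\lambda$. With one fair sign $\omega$, update

$$\mu_i\leftarrow(1+\omega\tau f_i)\mu_i,\qquad\nu_j\leftarrow(1-\omega\tau g_j)\nu_j .$$

This lowers $\rho$ by $\tau^2\sigma_1$ in expectation. Write $s_l=\mathbb E\sigma_1(\mu_l,\nu_l)$. Since $\rho$ stays nonnegative, Jensen's inequality gives

$$\tau^2\sum_{l\ge0}(s_l-\lambda)_+\le200.\tag{8}$$

Simulating $l$ steps and retaining only the row updates, or only the column updates, defines a split. Put $\kappa=F^2/6400$, with $F$ taken at the initial state, and suppose none of these splits has the stated property. Then (7) gives $\psi(s_l)\le4\kappa l\tau^2$ for all $l\ge0$.

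As $\psi$ is nonincreasing, $s_l>z$ whenever $4\kappa l\tau^2<\psi(z)$. There are at least $\psi(z)/(4\kappa\tau^2)$ such indices $l\ge0$. Hence the left side of (8) is at least

$$\frac1{4\kappa}\int_\lambda^\infty\psi(z)\,dz=\frac1{16\kappa}\sum_k(\sigma_k-2\lambda)_+^2\ge\frac{(F-2\lambda\sqrt r)^2}{16\kappa}\ge\frac{9F^2}{256\kappa}=225,$$

a contradiction. $\square$

At states with $F\le\eta$ we use an expansion

$$M^\circ_{ij}=2\eta\sqrt r\sum_k\pi_kf_k(i)g_k(j).\tag{9}$$

Here $\pi$ is a probability vector. The functions $f_k,g_k$ have mean zero and second moment at most two, and are bounded uniformly over all such states.

To obtain (9), mix $\mu$ and $\nu$ with uniform distributions, giving the latter a fixed weight $\upsilon\in(0,1/2]$. By uniform continuity, $\upsilon$ can be chosen so that this changes $\Phi$ by at most $\eta$ at every state. The mixed state then has $\Phi\le2\eta\sqrt r$. Its singular functions are bounded by $\sqrt{\max(n,m)/\upsilon}$ and have second moments at most two under $\mu,\nu$. Center them under $\mu,\nu$, and add a zero term so that the weights sum to one.

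Set

$$t=\frac1{100\eta}=\frac{12}\theta,\qquad\xi=\frac tN,\qquad\gamma=(2\eta\sqrt r\,\xi)^{1/2},\qquad T_0=\frac{21000\sqrt r}\eta .$$

Choose $N\ge400$ so large that $\gamma|f_k|$, $\gamma|g_k|$ and $2\xi M_\infty$ are always at most $1/2$, and $N(2\xi M_\infty)^2\le10^{-5}$. The cost bound will not depend on $N$.

---

**Algorithm 1** One-Sided Estimation of an Entry

**input:** $i$ for the row party, $j$ for the column party, and the sign $\varsigma$.
**initialization:** the public state is the input law $(\mu,\nu)$.
**while** fewer than $N$ tests have been made **do** the first applicable step:

1. *Abort* if $\rho>200$ or the total length of the splits exceeds $100T_0$.
2. *Split* if $F>\eta$. Perform the split of Lemma 9. The relevant party sends each sign, with mean $\beta$ evaluated at its own input.
3. *Test.* Draw a public $k\sim\pi$. The parties send signs with means $\gamma f_k(i)$ and $\varsigma\gamma g_k(j)$. If both equal $\omega$, multiply $\mu$ by $1+\omega\gamma f_k$ and $\nu$ by $1+\omega\varsigma\gamma g_k$. If they disagree, leave the state unchanged.

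**end while**

Let $\mathcal D$ be the set of tests with disagreement, and let $(\mu_s,\nu_s)$ be the state at test $s$. Put

$$A=\xi\sum_{s\in\mathcal D}(\boldsymbol M\nu_s)_i,\qquad B=\xi\sum_{s\in\mathcal D}(\boldsymbol M^{\mathsf T}\mu_s)_j,\qquad R=\xi\sum_{s\in\mathcal D}\rho_s .$$

Abort if $|\mathcal D|<N/4$. A party announces an abort if its total charge exceeds $100T_0$, or if its number ($A$ or $B$) exceeds $400t+1$. Otherwise it announces the integer part of that number.

**output:** $Z=(\lfloor A\rfloor+\lfloor B\rfloor-R)/(\xi|\mathcal D|)$, or $Z=\varsigma\infty$ after any abort.

---

The algorithm has finitely many possible histories, because every split is finite and has length at least $\tau^2$. The public state ignores disagreements, so it is not the true conditional law of the input. The resulting discrepancy is what gives the tail bound.

**Proof of Lemma 6.** *Step 1: cost.* A party about to exceed total charge $100T_0$ can send fair signs from then on and abort at the end. This leaves the joint law of $(i,j,Z)$ unchanged. By (S2)–(S4), the modified scheme costs at most $400T_0+2\log(400t+3)\le C\sqrt r/\theta$. We may therefore prove (4) for the unmodified algorithm.

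*Step 2: a second law.* Let the *record* consist of the signs of all splits, the pair $(k,\omega)$ for each agreement, and only the fact of disagreement for the other tests. Let $\mathbb P$ be the joint law of the input and the record.

Define a law $\mathbb Q$ by generating the record first. All split signs are fair. A test gives disagreement with probability $1/2$ and gives $(k,\omega)$ with probability $\pi_k/4$. At the end, draw $(i,j)$ from the product of the two final state vectors.

Under $\mathbb P$, (9) shows that test $s$ gives disagreement with probability $(1-\varsigma\xi M^\circ_{s,ij})/2$. Every other factor in the probability of a record is matched by a state update. Hence

$$\Lambda:=\frac{d\mathbb P}{d\mathbb Q}=\prod_{s\in\mathcal D}\big(1-\varsigma\xi M^\circ_{s,ij}\big).$$

Define

$$S=\xi\sum_{s\in\mathcal D}M^\circ_{s,ij}=\xi|\mathcal D|\,M-A-B+R.\tag{10}$$

Since $|\log(1-z)+z|\le z^2$ for $|z|\le1/2$, we have $|\log\Lambda+\varsigma S|\le10^{-5}$. If there is no abort, then

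$$S\le\xi|\mathcal D|\,(M-Z)\le S+2,\qquad\xi|\mathcal D|\ge3/\theta.\tag{11}$$

*Step 3: the tail bound.* If $\varsigma(M-Z)>(1+z)\theta$, there was no abort, and (11) gives $\varsigma S>1+3z$. Thus $\Lambda^{-1}>e^z$. Since $\mathbb E_{\mathbb P}\Lambda^{-1}=1$, Markov's inequality proves the second part of (4).

*Step 4: the two laws are close.* Under $\mathbb Q$, each state vector is a martingale. A split preserves $\mu_i\nu_j$ in expectation, while a test multiplies it in expectation by $1+\varsigma\xi M^\circ_{ij}/2$.

Let $\boldsymbol W$ differ from $\boldsymbol M$ by a function of $i$ plus a function of $j$. At every state, $\mathbb E_{\mu\otimes\nu}[W_{ij}M^\circ_{ij}]=F^2$. So a test increases $\varsigma\mu^{\mathsf T}\boldsymbol W\nu$ in expectation by $\xi F^2/2\le\xi\eta^2/2$, and a split leaves its expectation unchanged.

Apply this to $\boldsymbol W=\boldsymbol M_s^\circ$, starting just after a disagreement at test $s$, when $\mu^{\mathsf T}\boldsymbol W\nu=0$. The conditional $\mathbb Q$-expectation of $\varsigma M^\circ_{s,ij}$ is then at most $t\eta^2/2$. Summing over $s$,

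$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}[\varsigma S]+10^{-5}\le t^2\eta^2/2+10^{-5}=6\cdot10^{-5}.$$

Pinsker's inequality gives $\mathbb E_{\mathbb Q}|\Lambda-1|\le0.011$. Thus the probabilities of any event under the two laws differ by at most $0.006$. Also $\mathbb Q[|S|>1]\le0.022$, because $|S|>1$ implies $|\Lambda-1|>1/2$.

*Step 5: aborts are rare.* Taking $\boldsymbol W=\boldsymbol M$ above shows that the final $\rho$ has $\mathbb Q$-expectation at most $1+t\eta^2/2\le2$. It therefore exceeds $200$ with probability at most $0.01$.

Consider the increasing concave function

$$G(\Phi)=\int_0^\Phi\frac{dz}{\eta^2+z^2/r}\le\frac{\pi\sqrt r}{2\eta}.$$

By Lemma 8, a test does not increase its $\mathbb Q$-expectation. Before a split we have $F^2\ge(\eta^2+\Phi^2/r)/2$. Lemma 9 and concavity then show that the split lowers $G$ in expectation by at least its length divided by $12800$. So the expected total length is at most $6400\pi\sqrt r/\eta$.

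Because the state vectors are martingales, a charge has the same $\mathbb Q$-expectation as its average under the state in which it is incurred. A split therefore contributes at most its length. All tests together contribute at most $2\gamma^2N=\sqrt r/25$ per party. Hence the total length and the two total charges each have expectation at most $T_0$, and each exceeds $100T_0$ with probability at most $0.01$. By Chebyshev's inequality, the $\mathbb Q$-probability of completing $N$ tests with $|\mathcal D|<N/4$ is at most $4/N\le0.01$.

Transfer these five events and the event $|S|>1$ to $\mathbb P$, and add $\mathbb P[M>200]\le0.005$. The total probability is at most

$$0.05+0.022+0.006+0.005<0.1 .$$

Outside these events, (10) gives $A+B\le400t+1$. Since $A,B\ge0$, there is no abort, and (11) gives $|M-Z|\le\theta$. This proves the first part of (4). $\square$

## 5. LOWER BOUNDS

Square-root lower bounds for sampling problems go back to Ambainis et al. [18]. Our proof of Theorem 4 uses the orthogonalization argument of Chakrabarti and Regev [19]. Let $\mathcal G$ be the standard Gaussian law on $\mathbb R^d$, and let $\mathcal U$ be the uniform law on the unit sphere.

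**Lemma 10.** *For independent $\boldsymbol x\sim\mu$ in $\mathbb R^d$ and $\boldsymbol y\sim\nu$ on the sphere, and any integer $1\le q\le d$,*

$$\mathbb E\cos2\langle\boldsymbol x,\boldsymbol y\rangle\ge-e^{-2}-\sqrt{2\,\mathrm{KL}(\mu\|\mathcal G)/q}-\frac4d\big(\mathrm{KL}(\nu\|\mathcal U)+q\big).$$

**Proof.** Assume both relative entropies are finite. Draw $\boldsymbol y_1,\dots,\boldsymbol y_q$ independently from $\nu$. Orthonormalize them to $\boldsymbol e_1,\dots,\boldsymbol e_q$, and put $a_l=\langle\boldsymbol y_l,\boldsymbol e_l\rangle$.

Let $\boldsymbol\Pi$ be an orthogonal projection of rank at most $q$. Jensen's inequality, applied to the squared length of a Gaussian vector, gives

$$\mathbb E_{\mathcal U}e^{d\|\boldsymbol\Pi\boldsymbol y\|_2^2/4}\le\mathbb E_{\mathcal G}e^{\|\boldsymbol\Pi\boldsymbol x\|_2^2/4}\le2^{q/2}.$$

Take $\boldsymbol\Pi$ to project onto the span of $\boldsymbol y_1,\dots,\boldsymbol y_{l-1}$. The variational formula for relative entropy yields $\mathbb E(1-a_l^2)\le4(\mathrm{KL}(\nu\|\mathcal U)+q)/d$.

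Now condition on all the $\boldsymbol y$'s and on $\langle\boldsymbol x,\boldsymbol e_1\rangle,\dots,\langle\boldsymbol x,\boldsymbol e_{l-1}\rangle$. Then $\langle\boldsymbol x,\boldsymbol y_l\rangle=a_l\langle\boldsymbol x,\boldsymbol e_l\rangle+b$ with $b$ fixed. By the chain rule and Pinsker's inequality, for some $l$ the conditional law of $\langle\boldsymbol x,\boldsymbol e_l\rangle$ has expected $L^1$ distance at most $\sqrt{2\,\mathrm{KL}(\mu\|\mathcal G)/q}$ from the standard normal law. For a standard normal $g$,

$$\mathbb E\cos2(a_lg+b)\ge-e^{-2a_l^2}\ge-e^{-2}-(1-a_l^2).$$

Combining these estimates proves the lemma. $\square$

**Proof of Theorem 4.** Let $d=\lfloor\sqrt r\rfloor$, and let $P$ have density $\langle\boldsymbol x,\boldsymbol y\rangle^2$ with respect to $\mathcal G\otimes\mathcal U$. Its second marginal is $\mathcal U$. Its first marginal $P_1$ has density $\|\boldsymbol x\|_2^2/d$, so $\mathrm{KL}(P_1\|\mathcal G)\le\log(1+2/d)\le1$. Moreover,

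$$\mathbb E_P\cos2\langle\boldsymbol x,\boldsymbol y\rangle=\mathbb E[g^2\cos2g]=-3e^{-2}.$$

Partition $\mathbb R^d$ into finitely many cells $A_i$ of positive measure, and the sphere into $m$ cells $B_j$ of equal measure. The matrix $y_{ij}=mP(A_i\times B_j)$ is stochastic with rank at most $d^2$. Let $\phi_{ij}$ be the mean of $\cos2\langle\boldsymbol x,\boldsymbol y\rangle$ under $P_1(\cdot\mid A_i)\otimes\mathcal U(\cdot\mid B_j)$. Choose all cells of small diameter, except for one $A_i$ of small probability, so that

$$\frac1m\sum_{i,j}y_{ij}\phi_{ij}\le-3e^{-2}+0.01 .$$

Take any feasible pair for (1) with $\epsilon=1/10$. Write $\boldsymbol p=\boldsymbol X\mathbf 1/m$ and $H=h(\boldsymbol p)$. Then $\boldsymbol{DX}/m$ is a mixture of product distributions with weights $p_k$. Its column marginal is uniform, and its row marginal is within total variation $0.05$ of that of $\boldsymbol Y/m$.

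Correct the row marginal by a Markov kernel that moves the row index with probability at most $0.05$. The result is a mixture of products with the same weights, within entrywise $\ell_1$ distance $0.2$ of $\boldsymbol Y/m$. Replace each index by the conditional law on its cell. This gives laws $\mu_k,\nu_k$ with $\sum_kp_k\mu_k=P_1$, $\sum_kp_k\nu_k=\mathcal U$ and

$$\sum_kp_k\,\mathbb E_{\mu_k\otimes\nu_k}\cos2\langle\boldsymbol x,\boldsymbol y\rangle\le-3e^{-2}+0.21<-e^{-2}-0.06 .$$

Mutual information is at most entropy, so $\sum_kp_k\mathrm{KL}(\mu_k\|\mathcal G)\le H+1$ and $\sum_kp_k\mathrm{KL}(\nu_k\|\mathcal U)\le H$. Lemma 10 with $q=\lfloor d/200\rfloor$ and Jensen's inequality give

$$\sqrt{2(H+1)/q}+4H/d\ge0.04 .$$

Thus $H\ge cd$ for large $d$. $\square$

**Proof of Proposition 5.** (a) Random choice gives $m\ge e^{cr}$ subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$, any two sharing at most two thirds of their elements. Let the columns of $\boldsymbol Y$ be the uniform distributions on these sets. A feasible $\boldsymbol Y\boldsymbol x_j$ puts mass at least $0.95$ on the $j$-th set, which forces $x_{jj}\ge0.85$. By concavity, $h(\boldsymbol X\mathbf 1)\ge0.85\log m$.

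(b) Let $d=r-1$ and $W(x,y)=d+\langle x,y\rangle$ for $x,y\in\{0,1\}^d$. Normalize the columns to obtain $\boldsymbol Y$. Undoing the normalization in a feasible factorization gives $\hat W$ with average entrywise error at most $2d\epsilon$. It has rank one on each of the disjoint support rectangles $R_k$ and vanishes elsewhere.

Call an entry *bad* if its error exceeds $1/(10d)$. At most a fraction $10^{-3}$ of the entries are bad, including all entries outside the rectangles. Call $R_k$ *clean* if at most one percent of its entries are bad. Clean rectangles cover at least $90\%$ of the entries.

Within $R_k$, a $2\times2$ minor of $W$ with no bad entry is an integer of magnitude less than one, so it vanishes. By averaging, a clean $R_k$ contains a pair $(x_0,y_0)$ such that

$$W(x,y)=W(x,y_0)\,W(x_0,y)/W(x_0,y_0)$$

on at least $96\%$ of $R_k$. The right side is constant on each of at most $r^2$ subrectangles partitioning $R_k$. The Hadamard matrix $(-1)^{\langle x,y\rangle}$ has spectral norm $2^{d/2}$, so its sum over any rectangle has magnitude at most $2^{3d/2}$. It follows that $0.92|R_k|\le r^22^{3d/2}$.

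Let $q_k$ be the mass of $R_k$ under $\boldsymbol Y/m$, whose entries lie between $4^{-d}/2$ and $2\cdot4^{-d}$. Clean rectangles have $q_k\le3r^22^{-d/2}$ and total mass at least $0.45$. For $\boldsymbol p=\boldsymbol X\mathbf 1/m$ we have $\sum_k|p_k-q_k|\le\epsilon$, so the indices with $p_k>2q_k$ carry weight at most $2\epsilon$. Hence weight at least $0.44$ lies on indices with $p_k\le6r^22^{-d/2}$, and $h(\boldsymbol p)\ge cr$. $\square$

## 6. CONCLUSION

Low rank alone guarantees an accurate nonnegative factorization of low entropy. With a free dictionary and $\ell_1$ row weights, entropy $O(\sqrt r\log^3r\log(r/\epsilon))$ suffices for error $\epsilon$ in every column, and the exponent $1/2$ is optimal. The construction uses overlapping terms outside the data, and Proposition 5 shows that both freedoms are needed. We have not determined the best logarithmic factors or given a running-time bound, and the upper bound makes no claim at zero error or for the $\ell_\infty$ row weights of [5].
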